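\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\allowdisplaybreaks

\begin{document}

\title{Throughput-Optimal Load Balancing with a Long-Run Backlog Bound Independent of the Reconfiguration Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The control plane of a software-defined network changes link allocations only once every $T$ slots. For bounded i.i.d.\ arrivals that leave a slack $\epsilon$ at every queue, Supittayapornpong and Neely proved an $O(T/\epsilon)$ bound on the average backlog. This paper removes the dependence on $T$ in the same network model. For any $\theta\in(0,1]$, a distributed algorithm that meters its external arrivals has long-run average backlog at most $(1+\theta)\sigma^2/(2\epsilon)+R$. Here $\sigma^2$ is the total arrival variance per slot, and $R$ depends only on the topology and its integer capacities. The algorithm needs no traffic statistics and fixes each interval's schedule in advance. The coefficient $1/2$ cannot be lowered in the worst case, even for $T=1$. Start-up and each change of the arrival distribution add $O(T^2/\epsilon)$ to the bound on cumulative backlog, and this order is necessary in the worst case. A randomized variant that reads only backlogs at reconfiguration times also has an $O(1/\epsilon)$ long-run bound free of $T$, with a larger constant. In contrast, from a suitable initial state, both the earlier algorithm and MaxWeight keep $\Omega(T)$ packets queued forever.
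\end{abstract}

\section{Introduction}
A datacenter switch works on two timescales. Its data plane moves packets in every slot, while its control plane rewrites the forwarding rules every $T$ slots. The ratio $T$ can be of order $10^6$. A load-balancing guarantee is therefore informative only if it behaves well for large $T$.

MaxWeight \cite{MaxWeight} stabilizes every load in the interior of the capacity region, and infrequent queue measurements do not destroy this property \cite{Kar,Neely}. The price appears in the backlog, where the usual $T$-slot drift argument gives a bound proportional to $T$. Supittayapornpong and Neely \cite{SN} designed a distributed algorithm that lets commodities share a link during an interval. For a set $\set{S}$ of switches and a set $\set{D}$ of destinations, their main result \cite[Theorem~2]{SN} bounds the long-run average total backlog by
\begin{equation}
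  \label{eq:Old}
  \frac{|\set{S}||\set{D}|T\delta^2(|\set{S}|+1+2K|\set{S}|)}{\epsilon}
  +\frac{(T-1)\delta(|\set{S}|+1)}{2}.
\end{equation}
Here $\epsilon$ is the capacity slack, $\delta$ bounds arrivals and capacities, and $K$ is an algorithm parameter. Their simulations are far better than \eqref{eq:Old}. On a line network, raising $T$ from $100$ to $1000$ raises the reported backlog only from $14.88$ to $23.94$. This leaves the question of what can be guaranteed on every network.

Two obstacles arise. First, stale decisions can oscillate. Section~\ref{sec:Oscillation} gives five switches with constant arrivals, and an initial state, for which the algorithm of \cite{SN} always holds at least $4T$ packets. A sharper analysis of that algorithm cannot remove $T$. Second, a queue served at exactly its arrival rate accumulates order $\sqrt{T}$ packets per interval from randomness alone. To avoid this, the switches must spread the unknown spare capacity over the queues, using local information only.

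In this paper, an algorithm that overcomes both obstacles is developed. Suppose that the arrivals are bounded, and that the first $t=NT$ slots meet $M$ phases of i.i.d.\ traffic. Suppose also that each phase has slack $\epsilon$ and total variance at most $\sigma^2$. From an empty network, the expected backlog averaged over these slots is at most
\begin{equation}
  \label{eq:New}
  (1+\theta)\frac{\sigma^2}{2\epsilon}+R+\frac{CMT^2}{\epsilon t}.
\end{equation}
The parameter $\theta\in(0,1]$ is arbitrary, $R$ depends only on the network, and $C$ depends only on the network, $\delta$ and $\theta$. The setting of \eqref{eq:Old} is $M=1$ and $t\to\infty$. There $T$ disappears, and the coefficient of $1/\epsilon$ falls by a factor of at least $12T|\set{S}|$ for $K\geq1$, since $\sigma^2\leq|\set{S}||\set{D}|\delta^2/4$. Up to the factor $1+\theta$, the leading term is Kingman's bound \cite{Kingman} for separate queues that are each given slack $\epsilon$. Two-switch examples show that the coefficient $1/2$ and the order of the last term cannot be improved.

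The closest earlier algorithm, besides \cite{SN}, is the proximal backpressure of Yu and Neely \cite{YuNeely}; see also \cite{WangShroff}. It updates link rates by a projected step along extrapolated virtual queues, and the update below has the same form. In optimization, such extrapolation is the basis of primal-dual and optimistic gradient methods \cite{ChambollePock,Rakhlin,Malitsky}. The works \cite{YuNeely,WangShroff} control the source rates and act in every slot. Dai and Huang \cite{DaiHuang} run an online learner on every link with queue differentials as input. Liu, Tan and Xu \cite{LiuTanXu} obtain variance-dependent bounds for single-hop systems. These policies also act in every slot, so fluctuations between decisions do not arise. Steering packets by counters is familiar from shadow queues \cite{Shadow}. Finally, under stationary traffic, a central controller could estimate all rates from the whole past and solve a flow problem. The algorithm here is local, uses a constant step, and follows changes of traffic without detecting them.

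The new ingredient is a drift inequality over a whole interval, in Lemmas~\ref{lem:Single} and~\ref{lem:Interval}. Its error is $O(\sigma^2T)$ rather than $O(\delta^2T^2)$, and it retains a square term that cancels the error of the extrapolated update.

Section~\ref{sec:Model} describes the model, and Section~\ref{sec:Algorithm} proves \eqref{eq:New}. That algorithm keeps one counter per queue, which is more measurement than the analyzed algorithm of \cite{SN} uses. Section~\ref{sec:Realization} obtains a bound free of $T$ from exactly the observations used in \cite{SN}. Section~\ref{sec:Lower} proves the lower bounds.

\section{System Model and Design}
\label{sec:Model}
The model is that of \cite{SN}, except that the arrival distribution may change. Time is slotted. Reconfigurations take place at times $kT$, and interval $k\geq0$ is $I_k=\{kT,\dotsc,kT+T-1\}$. The symbols $\norm{\cdot}$ and $\norm{\cdot}_1$ denote the $l_2$- and $l_1$-norms, and $[z]_+=\max[0,z]$. Vector inequalities and $[\cdot]_+$ are taken entrywise.

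\subsection{Topology and Routing}
Packets bound for $d\in\set{D}$ form commodity $d$. Switch $i\in\set{S}$ may forward them to the switches in $\set{H}_i^d\subseteq\set{S}\setminus\{i\}$. Let $\set{P}_i^d=\{j:i\in\set{H}_j^d\}$ and $\set{D}_{ij}=\{d:j\in\set{H}_i^d\}$. A link is an ordered pair $(i,j)$ with $\set{D}_{ij}\neq\emptyset$, and it carries up to $c_{ij}$ packets per slot. Switch $i$ can deliver $b_i^d$ packets per slot directly to destination $d$. All capacities are integers in $[0,\delta]$.

The feasible rate vectors form the set
\begin{equation*}
  \set{X}=\Big\{(x_{ij}^d)\geq0:\sum_{d\in\set{D}_{ij}}x_{ij}^d\leq c_{ij}\text{ for every link}\Big\}.
\end{equation*}
The net outflow is given by the matrix $A$ with
\begin{equation*}
  (Ax)_i^d=\sum_{j\in\set{H}_i^d}x_{ij}^d-\sum_{j\in\set{P}_i^d}x_{ji}^d,
\end{equation*}
so that $(A^\top y)_{ij}^d=y_i^d-y_j^d$. Let $m\geq1$ be an upper bound on every $|\set{H}_i^d|+|\set{P}_i^d|$. Since $(u-v)^2\leq2u^2+2v^2$,
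\begin{equation}
  \label{eq:Anorm}
  \norm{A^\top y}^2\leq2m\norm{y}^2.
\end{equation}
The following constants do not depend on $T$ or $\epsilon$:
\begin{gather*}
  n=|\set{S}||\set{D}|,\qquad g=(m+1)\delta,\qquad h=1+\ln|\set{D}|,\\
  \Gamma=\sum_{(i,j)}c_{ij}^2,\qquad
  R=\norm{b}_1+\sum_{(i,j)}|\set{D}_{ij}|(c_{ij}+2h).
\end{gather*}

\subsection{Traffic}
In slot $t$, a number $a_i^d(t)\in[0,\delta]$ of commodity-$d$ packets enter the network at switch $i$. The vectors $a(t)$ are independent over slots, but the entries of one vector may be dependent. Time is cut at deterministic slots into \emph{phases}, and the distribution of $a(t)$ is constant within a phase. The cuts need not be multiples of $T$. Let $\lambda(t)=\E[a(t)]$, and let $\sigma^2$ be an upper bound on $\sum_{i,d}\operatorname{Var}(a_i^d(t))$ for all $t$. The switches know neither the distributions nor the cuts. A single phase is the i.i.d.\ case.

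\subsection{Decision Variables}
At time $kT$, the control plane selects integer budgets $x_{ij}^d(kT,T)$. In slot $t$, the data plane offers $x_{ij}^d(t)$ transmissions to commodity $d$ on link $(i,j)$. These integers satisfy
\begin{equation}
  \label{eq:Feasible}
  x(t)\in\set{X},\qquad \sum_{t\in I_k}x(t)=x(kT,T).
\end{equation}
A policy has an \emph{open-loop data plane} if the whole schedule $\{x(t)\}_{t\in I_k}$ is fixed at time $kT$. Both policies in this paper have this property.

\subsection{Queues}
Let $Q_i^d(t)$ be the backlog of commodity $d$ at switch $i$, with $Q(0)$ deterministic. A queue fills all transmissions and deliveries offered to it, or sends all its packets if it has too few. No packet is dropped. Whichever offers remain unused,
\begin{multline}
  \label{eq:Queue}
  Q_i^d(t+1)\leq\Big[Q_i^d(t)-\sum_{j\in\set{H}_i^d}x_{ij}^d(t)-b_i^d\Big]_+\\
  +\sum_{j\in\set{P}_i^d}x_{ji}^d(t)+a_i^d(t).
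\end{multline}

\subsection{Stability and Assumption}
\begin{definition}[Average Backlog]
  The average backlog up to time $t$ is
  \begin{equation*}
    \overline{Q}(t)=\frac1t\sum_{\tau=1}^{t}\E\norm{Q(\tau)}_1.
  \end{equation*}
  The network is strongly stable if $\limsup_{t\to\infty}\overline{Q}(t)<\infty$.
\end{definition}

The average includes every slot, and not only the reconfiguration times.

\begin{assumption}[Slater Condition]
  \label{ass:Slater}
  There are $\epsilon>0$ and vectors $x^\ast(t)\in\set{X}$, constant within each phase, such that
  \begin{equation*}
    b+Ax^\ast(t)-\lambda(t)\geq\epsilon\mathbf{1}\quad\text{for all }t.
  \end{equation*}
\end{assumption}

For one phase, this follows from \cite[Assumption~1]{SN} by taking the mean of the randomized policy assumed there.

\section{Throughput-Optimal Algorithm}
\label{sec:Algorithm}
\subsection{The Algorithm}
Fix $\theta\in(0,1]$ and set
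\begin{equation*}
  \beta=\theta/7,\qquad \eta=\beta/(16m).
\end{equation*}
For interval $k$, the switches compute a real-valued \emph{plan} $X[k]\in T\set{X}$, starting from $X[-1]=0$. Every queue has a \emph{counter}. The counters start at $q(0)=Q(0)$ and follow
\begin{equation}
  \label{eq:Counter}
  q(t+1)=\big[q(t)+a(t)-b-AX[k]/T\big]_+,\quad t\in I_k.
\end{equation}
A counter is thus a leaky-bucket meter on the external arrivals of one queue. Its leak rate, which may be negative, is set once per interval. It has no effect on forwarding until the next reconfiguration.

At time $kT$, $k\geq1$, the counters are summarized by the \emph{report}
\begin{equation}
  \label{eq:Report}
  Y[k]=\frac{1-\beta}{T}\sum_{\tau=1}^{T}q((k-1)T+\tau)+\beta q(kT).
\end{equation}
Set $Y[0]=Y[-1]=q(0)$. Each switch runs Algorithm~\ref{alg:Plan}, which in vector form is
\begin{equation}
  \label{eq:Update}
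  X[k]=\Pi\big(X[k-1]+\eta A^\top(2Y[k]-Y[k-1])\big).
\end{equation}
Here $\Pi$ is the Euclidean projection onto $T\set{X}$. It separates over links and can be computed by sorting \cite{YuNeely}. Algorithm~\ref{alg:Credit} turns the plan into whole packets. Its credits $\kappa_{ij}^d$ start at zero and carry over between intervals. In each interval, two numbers per commodity are exchanged across each link.

\begin{algorithm}
  \begin{algorithmic}
    \STATE{\texttt{// switch $i$, time $kT$ //}}
    \STATE{$w_i^d\leftarrow 2Y_i^d[k]-Y_i^d[k-1]$ for $d\in\set{D}$}
    \STATE{send $w_i^d$ to the switches in $\set{P}_i^d$}
    \FOR{each link $(i,j)$}
    \STATE{$z^d\leftarrow X_{ij}^d[k-1]+\eta(w_i^d-w_j^d)$ for $d\in\set{D}_{ij}$}
    \STATE{$X_{ij}[k]\leftarrow$ the point of $\{u\geq0:\sum_du^d\leq Tc_{ij}\}$ nearest to $z$}
    \STATE{send $X_{ij}[k]$ to $j$ and run Algorithm~\ref{alg:Credit}}
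    \ENDFOR
  \end{algorithmic}
  \caption{Plan update}
  \label{alg:Plan}
\end{algorithm}

\begin{algorithm}
  \begin{algorithmic}
    \STATE{\texttt{// link $(i,j)$, time $kT$ //}}
    \FOR{$t=kT$ to $kT+T-1$}
    \STATE{$x_{ij}^d(t)\leftarrow0$ for $d\in\set{D}_{ij}$}
    \FOR{each of $c_{ij}$ rounds}
    \STATE{$\kappa_{ij}^d\leftarrow\kappa_{ij}^d+X_{ij}^d[k]/(Tc_{ij})$ for $d\in\set{D}_{ij}$}
    \STATE{$e\leftarrow$ a commodity with the largest credit}
    \IF{$\kappa_{ij}^e\geq1$}
    \STATE{$\kappa_{ij}^e\leftarrow\kappa_{ij}^e-1$ and $x_{ij}^e(t)\leftarrow x_{ij}^e(t)+1$}
    \ENDIF
    \ENDFOR
    \ENDFOR
    \RETURN{the schedule and its sum $x_{ij}(kT,T)$}
  \end{algorithmic}
  \caption{Credit schedule}
  \label{alg:Credit}
\end{algorithm}

\subsection{Intuitions}
This subsection is informal and is not used in the proofs. Suppose that a fixed plan gives a counter slack $s>0$, and that its arrivals have variance $v$. Its mean is then roughly $v/(2s)$, which is the derivative of $(v/2)\ln s$. Hence \eqref{eq:Update} resembles gradient ascent on $\sum v\ln s$, a barrier function that keeps the slack of every noisy queue away from zero. A report of size $O(1)$ changes a per-slot rate by only $O(1/T)$, so noise does little harm to a good plan.

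The two parts of \eqref{eq:Report} have different roles. The interval mean is the quantity to be bounded, and it gives the coefficient $1/2$. The final value, together with the extrapolation $2Y[k]-Y[k-1]$, damps oscillations.

\subsection{Correctness of Algorithm~\ref{alg:Credit}}
Each round schedules at most one packet, so \eqref{eq:Feasible} holds. Let $\kappa(t)$ be the credits just before the rounds of slot $t$. By construction,
\begin{equation}
  \label{eq:Credit}
  x(t)+\kappa(t+1)=X[k]/T+\kappa(t),\quad t\in I_k.
\end{equation}
The credits are bounded by the cup-game argument of Dietz and Sleator \cite{DietzSleator}, included for completeness.

\begin{lemma}
  \label{lem:Credit}
  Every credit satisfies $0\leq\kappa_{ij}^d(t)\leq h$.
\end{lemma}
\begin{proof}
  Non-negativity is clear. Fix a link, let $D=|\set{D}_{ij}|$, and let $h_l=1+\sum_{p=l+1}^{D}1/p$. The claim is that, after every round, each set $J$ of $l$ commodities has mean credit at most $h_l$. This holds initially. It also holds after a round that schedules nothing, since all credits are then below one.

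  Suppose that a round schedules $e$. The credits added in the round total at most one. If $e\in J$, the sum over $J$ therefore does not increase. If $e\notin J$, then just after the addition the mean over $J\cup\{e\}$ is at most $h_{l+1}+1/(l+1)=h_l$. Removing the largest member $e$ does not raise the mean. This proves the claim, and $h_1\leq h$.
\end{proof}

The next lemma compares actual and virtual queues, in the spirit of \cite[Lemma~1]{YuNeely}.

\begin{lemma}
  \label{lem:Compare}
  For all $t$, $\norm{Q(t)}_1\leq\norm{q(t)}_1+R$.
\end{lemma}
\begin{proof}
  Fix a queue $(i,d)$ and drop its indices. The subscripts ``out'' and ``in'' denote sums over its outgoing and incoming links. Write $r=X[k]/T$ for $t\in I_k$, and define
  \begin{align*}
    \tilde Q(t)&=Q(t)-\kappa_{\rm out}(t)+\kappa_{\rm in}(t),\\
    \rho&=c_{\rm out}+b+h|\set{P}_i^d|.
  \end{align*}
  It is shown by induction that $\tilde Q(t)\leq q(t)+\rho$. This is true at $t=0$. If $Q(t)\geq x_{\rm out}(t)+b$, then \eqref{eq:Queue} and \eqref{eq:Credit} give
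  \begin{equation*}
    \tilde Q(t+1)\leq\tilde Q(t)+a(t)+r_{\rm in}-r_{\rm out}-b\leq q(t+1)+\rho.
  \end{equation*}
  Otherwise they give $\tilde Q(t+1)\leq a(t)+r_{\rm in}+\kappa_{\rm in}(t)$. By \eqref{eq:Counter}, $a(t)+r_{\rm in}\leq q(t+1)+r_{\rm out}+b$, and Lemma~\ref{lem:Credit} completes the induction. Hence $Q(t)\leq q(t)+\rho+h|\set{H}_i^d|$. Summing over the queues proves the lemma.
\end{proof}

\subsection{Stability Analysis}
The first lemma is the standard one-step estimate for an optimistic gradient update; compare \cite{Rakhlin,Malitsky}. For $X^\ast\in T\set{X}$, define
\begin{align*}
  U[k]&=X[k-1]+\eta A^\top(Y[k]-Y[k-1]),\\
  \Phi_k(X^\ast)&=\norm{U[k]-X^\ast}^2/(2\eta).
\end{align*}

\begin{lemma}
  \label{lem:Update}
  For any $\eta>0$, any sequence of reports, and any $X^\ast\in T\set{X}$, the update \eqref{eq:Update} satisfies
  \begin{multline*}
    \Phi_{k+1}(X^\ast)-\Phi_k(X^\ast)\leq\ip{Y[k+1]}{A(X[k]-X^\ast)}\\
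    +\eta m\norm{Y[k+1]-Y[k]}^2.
  \end{multline*}
\end{lemma}
\begin{proof}
  Let $e=X[k]-X^\ast$. Since $X[k]=\Pi(U[k]+\eta A^\top Y[k])$, it holds that $\ip{U[k]+\eta A^\top Y[k]-X[k]}{e}\geq0$. Therefore
  \begin{align*}
    \norm{U[k]-X^\ast}^2&\geq\norm{e}^2+2\ip{U[k]-X[k]}{e}\\
    &\geq\norm{e}^2-2\eta\ip{Y[k]}{Ae}.
  \end{align*}
  With $y=Y[k+1]-Y[k]$,
  \begin{equation*}
    \norm{U[k+1]-X^\ast}^2=\norm{e}^2+2\eta\ip{y}{Ae}+\eta^2\norm{A^\top y}^2.
  \end{equation*}
  Subtract, divide by $2\eta$, and apply \eqref{eq:Anorm}.
\end{proof}

The next lemma treats one queue over one interval. The slack $s$ may have either sign, and it does not appear in any error term.

\begin{lemma}
  \label{lem:Single}
  Let $\xi_0,\xi_1,\dotsc$ be bounded i.i.d.\ random variables with mean zero and variance $v$. Let $s\in\mathbb{R}$ and $z_0\geq0$ be constants, and let $z_{\tau+1}=[z_\tau+\xi_\tau-s]_+$. Then, for $0\leq l\leq T$,
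  \begin{align}
    &\E\Big[\frac{z_T^2-z_0^2}{2}+s\sum_{\tau=1}^Tz_\tau\Big]\leq\frac{vT}{2},\label{eq:Mean}\\
    &\E\Big[\frac{z_T^2-z_0^2}{2}+Tsz_T+\frac{(z_T-z_0)^2}{4}\Big]\leq\frac{9vT}{4},\label{eq:End}\\
    &\E\big[(z_l-z_0)^2+(z_T-z_l)^2\big]\notag\\
    &\qquad\qquad\leq2\E\big[(z_T-z_0)^2\big]+3vT.\label{eq:Osc}
  \end{align}
  Moreover, \eqref{eq:End} holds for any random sequence starting at $z_0$ with $0\leq z_{\tau+1}\leq[z_\tau+\xi_\tau-s]_+$.
\end{lemma}
\begin{proof}
  The recursion gives
  \begin{equation*}
    z_{\tau+1}^2+sz_{\tau+1}=z_{\tau+1}(z_\tau+\xi_\tau)\leq\tfrac12z_{\tau+1}^2+\tfrac12(z_\tau+\xi_\tau)^2.
  \end{equation*}
  Taking expectations and summing over $\tau$ proves \eqref{eq:Mean}.

  The other parts use the queue without drift, $Z_0=z_0$ and $Z_{\tau+1}=[Z_\tau+\xi_\tau]_+$. For a constant $p\geq0$, it holds that $(Z_{\tau+1}-p)^2\leq(Z_\tau+\xi_\tau-p)^2$. Hence
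  \begin{equation}
    \label{eq:Z}
    \E\big[(Z_\tau-p)^2\big]\leq(z_0-p)^2+v\tau.
  \end{equation}

  \emph{Proof of \eqref{eq:End}.} Only the weaker hypothesis is used. Write $y=z_T\geq0$, and let $F$ be the expression inside the expectation. For any real $u$ with $y+Ts\leq u$, one has $Tsy\leq yu-y^2$, so
  \begin{align}
    F&\leq\tfrac12(u^2-z_0^2)-\tfrac12(y-u)^2+\tfrac14(y-z_0)^2\notag\\
     &\leq\tfrac12(u^2-z_0^2)+\tfrac12(u-z_0)^2.\label{eq:F}
  \end{align}
  If $s\leq0$, induction gives $z_\tau+\tau s\leq Z_\tau$. Take $u=Z_T$ in \eqref{eq:F}, and apply \eqref{eq:Z} with $p=0$ and $p=z_0$. This yields $\E[F]\leq vT$.

  Now let $s>0$. Put $\Xi=\sum_{\tau<T}\xi_\tau$, and define $W_0=0$ and $W_{\tau+1}=[W_\tau+\xi_\tau-s]_+$. Induction gives
  \begin{equation*}
    y\leq\max[z_0+\Xi-Ts,\;W_T].
  \end{equation*}
  If $y\leq z_0+\Xi-Ts$, then \eqref{eq:F} gives $F\leq z_0\Xi+\Xi^2$. If $y\leq W_T$, then
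  \begin{align*}
    F&=\tfrac34y^2+Tsy-\tfrac12yz_0-\tfrac14z_0^2\\
     &\leq\tfrac34W_T^2+TsW_T-\tfrac14z_0^2.
  \end{align*}
  Since $-z_0^2/4\leq z_0\Xi+\Xi^2$, both cases satisfy
  \begin{equation}
    \label{eq:Both}
    F\leq z_0\Xi+\Xi^2+\tfrac34W_T^2+TsW_T.
  \end{equation}
  Applying \eqref{eq:Mean} to $W$ shows that $\E[W_T^2]\leq vT$. With an arbitrary horizon $N$, it also shows that $(s/N)\sum_{\tau=1}^N\E[W_\tau]\leq v/2$. The sequence $\E[W_\tau]$ is non-decreasing, because $W_\tau$ has the distribution of $\max_{0\leq p\leq\tau}\sum_{i<p}(\xi_i-s)$. Letting $N\to\infty$ gives Kingman's bound $s\E[W_T]\leq v/2$. The mean of the right side of \eqref{eq:Both} is thus at most $(1+\frac34+\frac12)vT$.

  \emph{Proof of \eqref{eq:Osc}.} Let $\alpha=z_l-z_0$ and $\gamma=z_T-z_l$. Any two real numbers satisfy
  \begin{equation}
    \label{eq:Sign}
    \alpha^2+\gamma^2\leq2(\alpha+\gamma)^2+3[\alpha]_+^2+3[\gamma]_+^2.
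  \end{equation}
  This is clear if neither is positive. If $\alpha>0$, it follows from $\gamma^2\leq2(\alpha+\gamma)^2+2\alpha^2$, and the case $\gamma>0$ is symmetric.

  If $s\geq0$, then $z_l\leq Z_l$, and \eqref{eq:Z} gives $\E\big[[\alpha]_+^2\big]\leq vl$. The same argument, started at time $l$ and conditioned on $z_l$, gives $\E\big[[\gamma]_+^2\big]\leq v(T-l)$. Then \eqref{eq:Sign} proves \eqref{eq:Osc}. If $s<0$, then $z_l\geq Z_l$, and the argument applies to $-\alpha$ and $-\gamma$.
\end{proof}

Define the slack of the plan in interval $k$ as
\begin{equation*}
  s[k]=b+\frac1TAX[k]-\frac1T\sum_{t\in I_k}\lambda(t).
\end{equation*}
Write $q_k=q(kT)$, and let
\begin{multline*}
  \Lambda_k=\tfrac12\norm{q_{k+1}}^2-\tfrac12\norm{q_k}^2+T\ip{s[k]}{Y[k+1]}\\
  +\tfrac{\beta}{8}\norm{Y[k+1]-q_k}^2+\tfrac{\beta}{8}\norm{q_{k+1}-Y[k+1]}^2.
\end{multline*}

\begin{lemma}
  \label{lem:Interval}
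  If $I_k$ lies within one phase, then $\E[\Lambda_k]\leq(1+5\beta)\sigma^2T/2$. For every interval, $\E[\Lambda_k]\leq2ng^2T^2$.
\end{lemma}
\begin{proof}
  Condition on the arrivals before slot $kT$, which determine $q_k$ and $s[k]$. Fix one queue. Let $z_\tau$ be its counter at time $kT+\tau$, and let $s$ and $Y$ be its entries of $s[k]$ and $Y[k+1]$. Put $O=(Y-z_0)^2+(z_T-Y)^2$. The queue contributes $(z_T^2-z_0^2)/2+TsY+\beta O/8$ to $\Lambda_k$.

  Suppose that $I_k$ lies within one phase, and let $v$ be the arrival variance of the queue. Adding \eqref{eq:Mean} and \eqref{eq:End} with weights $1-\beta$ and $\beta$ gives
  \begin{equation*}
    \E\Big[\frac{z_T^2-z_0^2}{2}+TsY+\frac{\beta}{4}(z_T-z_0)^2\Big]\leq\Big(\frac12+\frac{7\beta}{4}\Big)vT.
  \end{equation*}
  The report $Y$ is a fixed convex combination of $z_1,\dotsc,z_T$. Convexity and \eqref{eq:Osc} give $\E[O]\leq2\E[(z_T-z_0)^2]+3vT$. The expected contribution is therefore at most $(\frac12+\frac{17\beta}{8})vT\leq(1+5\beta)vT/2$. Summing over the queues proves the first claim.

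  For a general interval, write $z_{\tau+1}=[z_\tau+u_\tau]_+$ as in \eqref{eq:Counter}. Then $|u_\tau|\leq g$, $|s|\leq g$, and $\E[\sum_{\tau<T}u_\tau]=-Ts$. Since $|z_\tau-z_0|\leq\tau g$,
  \begin{equation*}
    \tfrac12(z_{\tau+1}^2-z_\tau^2)\leq z_\tau u_\tau+\tfrac12g^2\leq z_0u_\tau+(\tau+\tfrac12)g^2.
  \end{equation*}
  Thus $\E[z_T^2-z_0^2]/2\leq-Tsz_0+g^2T^2/2$. Also $Ts(Y-z_0)\leq g^2T^2$ and $O\leq2g^2T^2$. The expected contribution is at most $2g^2T^2$.
\end{proof}

\begin{theorem}
  \label{thm:Main}
  Suppose that Assumption~\ref{ass:Slater} holds. Let $T,N\geq1$, and suppose that the slots $0,\dotsc,NT-1$ meet $M$ phases. Then Algorithms~\ref{alg:Plan} and~\ref{alg:Credit} achieve
  \begin{equation*}
    \overline{Q}(NT)\leq(1+\theta)\frac{\sigma^2}{2\epsilon}+R+\frac{\norm{Q(0)}^2+CMT^2}{\epsilon NT},
  \end{equation*}
  where $C=5\Gamma/\eta+4ng^2$. In particular, for i.i.d.\ arrivals, every $T$, and every initial backlog, the network is strongly stable with
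  \begin{equation*}
    \limsup_{t\to\infty}\overline{Q}(t)\leq(1+\theta)\frac{\sigma^2}{2\epsilon}+R.
  \end{equation*}
\end{theorem}
\begin{proof}
  Define the Lyapunov function
  \begin{equation*}
    L_k=\tfrac12\norm{q_k}^2+\tfrac{\beta}{8}\norm{q_k-Y[k]}^2,
  \end{equation*}
  so that $L_0=\norm{Q(0)}^2/2$. Because $\eta m=\beta/16$,
  \begin{multline*}
    \eta m\norm{Y[k+1]-Y[k]}^2\\
    \leq\tfrac{\beta}{8}\norm{Y[k+1]-q_k}^2+\tfrac{\beta}{8}\norm{q_k-Y[k]}^2.
  \end{multline*}
  The definition of $\Lambda_k$ then gives
  \begin{multline}
    \label{eq:Drift}
    L_{k+1}-L_k\leq\Lambda_k-T\ip{s[k]}{Y[k+1]}\\
    -\eta m\norm{Y[k+1]-Y[k]}^2.
  \end{multline}
  Let $X_k^\ast=\sum_{t\in I_k}x^\ast(t)\in T\set{X}$. Assumption~\ref{ass:Slater} implies
  \begin{equation*}
    Ts[k]-A(X[k]-X_k^\ast)\geq T\epsilon\mathbf{1}.
  \end{equation*}
  Add Lemma~\ref{lem:Update} to \eqref{eq:Drift}. The square terms cancel, and $Y[k+1]\geq0$ gives
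  \begin{multline}
    \label{eq:Step}
    T\epsilon\norm{Y[k+1]}_1\leq\Lambda_k+L_k-L_{k+1}\\
    +\Phi_k(X_k^\ast)-\Phi_{k+1}(X_k^\ast).
  \end{multline}

  It remains to sum \eqref{eq:Step} over $k=0,\dotsc,N-1$. Points of $T\set{X}$ are non-negative and have squared norm at most $T^2\Gamma$. The squared distance between two of them is thus at most $2T^2\Gamma$. Counters move by at most $g$ per slot, so each entry of $Y[k]-Y[k-1]$ has magnitude at most $2gT$. By \eqref{eq:Anorm}, every $X^\ast\in T\set{X}$ satisfies
  \begin{align*}
    \Phi_k(X^\ast)&\leq\frac{\norm{X[k-1]-X^\ast}^2}{\eta}+2\eta m\norm{Y[k]-Y[k-1]}^2\\
    &\leq\Phi_{\max}:=\Big(\frac{2\Gamma}{\eta}+\frac{\beta ng^2}{2}\Big)T^2.
  \end{align*}
  If $I_{k-1}\cup I_k$ lies within one phase, then $X_k^\ast=X_{k-1}^\ast$. Each of the $M-1$ cuts violates this condition for at most two values of $k$. Since $0\leq\Phi_k\leq\Phi_{\max}$, the $\Phi$ terms in \eqref{eq:Step} sum to at most $(2M-1)\Phi_{\max}$.

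  At most $M-1$ intervals meet more than one phase. Taking expectations and using Lemma~\ref{lem:Interval} therefore gives
  \begin{multline*}
    T\epsilon\sum_{k=1}^{N}\E\norm{Y[k]}_1\leq(1+5\beta)\frac{\sigma^2NT}{2}+\frac{\norm{Q(0)}^2}{2}\\
    +MT^2\Big(\frac{4\Gamma}{\eta}+3ng^2\Big).
  \end{multline*}
  By \eqref{eq:Report}, the left side is at least $\epsilon(1-\beta)\sum_{t=1}^{NT}\E\norm{q(t)}_1$. For $\beta=\theta/7$ and $\theta\leq1$, it holds that $(1+5\beta)/(1-\beta)\leq1+\theta$ and $1/(1-\beta)\leq7/6$. Dividing by $\epsilon(1-\beta)NT$ and applying Lemma~\ref{lem:Compare} proves the first bound. The second follows with $M=1$, because $t\overline{Q}(t)$ is non-decreasing in $t$.
\end{proof}

\section{System Realization}
\label{sec:Realization}
A switch may be unable to maintain the counters \eqref{eq:Counter}. This section uses only the observations of \cite[Algorithm~1]{SN}, namely the actual backlogs of a switch and of its next hops at reconfiguration times.

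\subsection{Backlog Snapshots and Random Schedules}
The \emph{snapshot policy} runs the update \eqref{eq:Update} with
\begin{equation*}
  \eta=\frac{1}{4m},\qquad Y[k]=[Q(kT)-g\mathbf{1}]_+,
\end{equation*}
starting from $Y[-1]=Y[0]$ and $X[-1]=0$.

At time $kT$, link $(i,j)$ draws its schedule for $I_k$. Each of its $Tc_{ij}$ transmission opportunities goes to commodity $d$ with probability $X_{ij}^d[k]/(Tc_{ij})$, and is idle with the remaining probability. All draws are independent. The budgets are the resulting totals, so \eqref{eq:Feasible} holds.

A queue with too few packets fills its outlets, meaning its destination and its next hops, in a fixed order.

\subsection{Backlog Between Snapshots}
Small snapshots do not by themselves exclude a large backlog in the middle of an interval. Under the snapshot policy, this is excluded by the monotonicity argument of Loynes \cite{Loynes}.

\begin{lemma}
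  \label{lem:Between}
  Under the snapshot policy with i.i.d.\ arrivals, for $0\leq\tau\leq T$,
  \begin{equation*}
    \E\norm{Q(kT+\tau)}_1\leq\E\norm{Q(kT)}_1+\E\norm{Q(kT+T)}_1.
  \end{equation*}
\end{lemma}
\begin{proof}
  Condition on the history just before the schedule of $I_k$ is drawn. Then $Q(kT+\tau+1)=f_\tau(Q(kT+\tau))$, where the random maps $f_0,\dotsc,f_{T-1}$ are i.i.d. Consider a queue of size $z$ whose outlets are offered $\mu_1,\mu_2,\dotsc$ in the fixed order. It sends $\min[\mu_l,[z-\sum_{p<l}\mu_p]_+]$ packets on outlet $l$ and keeps $[z-\sum_p\mu_p]_+$. These amounts are non-decreasing in $z$. Hence every $f_\tau$ is monotone, and so is the number of packets delivered in a slot.

  Let $Q^\circ(0)=0$ and $Q^\circ(\tau+1)=f_\tau(Q^\circ(\tau))$. Then $Q(kT+\tau)\geq Q^\circ(\tau)$. Both systems have the same external arrivals, and the larger one delivers at least as many packets in every slot. Thus
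  \begin{equation*}
    \norm{Q(kT+\tau)}_1\leq\norm{Q(kT)}_1+\norm{Q^\circ(\tau)}_1.
  \end{equation*}
  Monotonicity also gives $Q(kT+T)\geq f_{T-1}\circ\dots\circ f_{T-\tau}(0)$. The right side has the distribution of $Q^\circ(\tau)$, and taking expectations proves the lemma.
\end{proof}

\begin{theorem}
  \label{thm:Snapshot}
  Suppose that arrivals are i.i.d.\ and Assumption~\ref{ass:Slater} holds. Let $V=\sigma^2+2\sum_{(i,j)}c_{ij}$. For every $T$ and every initial backlog, the snapshot policy achieves
  \begin{equation*}
    \limsup_{t\to\infty}\overline{Q}(t)\leq\frac{9V}{2\epsilon}+2ng.
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $z(t)=[Q(t)-g\mathbf{1}]_+$. The second line of \eqref{eq:Queue} is at most $g$, so
  \begin{equation*}
    z(t+1)\leq[z(t)+a(t)-b-Ax(t)]_+.
  \end{equation*}
  Condition as in Lemma~\ref{lem:Between}. The vectors $a(t)-b-Ax(t)$, $t\in I_k$, are i.i.d.\ with mean $-s[k]$. Each $x_{ij}^d(t)$ is binomial with variance at most $X_{ij}^d[k]/T$, and it enters two entries of $Ax(t)$. Different links are independent of each other and of the arrivals. The variances of the entries therefore sum to at most $V$. The last statement of Lemma~\ref{lem:Single}, summed over the queues, gives
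  \begin{multline*}
    \E\Big[\tfrac12\norm{Y[k+1]}^2-\tfrac12\norm{Y[k]}^2+T\ip{s[k]}{Y[k+1]}\\
    +\tfrac14\norm{Y[k+1]-Y[k]}^2\Big]\leq\tfrac94VT.
  \end{multline*}
  Add Lemma~\ref{lem:Update} with $X^\ast=Tx^\ast$ and $\eta m=1/4$. Using Assumption~\ref{ass:Slater} as in \eqref{eq:Step} and summing over $k$ yields
  \begin{equation*}
    T\epsilon\sum_{k=1}^N\E\norm{Y[k]}_1\leq\tfrac94VTN+\tfrac12\norm{Y[0]}^2+\Phi_0(X^\ast).
  \end{equation*}
  Since $\norm{Q(kT)}_1\leq\norm{Y[k]}_1+ng$, the long-run average of $\E\norm{Q(kT)}_1$ is at most $9V/(4\epsilon)+ng$. By Lemma~\ref{lem:Between}, the average over all slots is at most twice this.
\end{proof}

\section{Lower Bounds}
\label{sec:Lower}

\subsection{Oscillation of Earlier Algorithms}
\label{sec:Oscillation}
On a link with one commodity, \cite[Algorithm~1]{SN} forms the request
\begin{equation*}
  y=Q_i(kT)-Q_j(kT)+x_{ij}(kT-T,T),
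\end{equation*}
with $x_{ij}(-T,T)=0$. Whenever $y\leq Tc_{ij}$, it grants the budget $[y]_+$, for every value of $K$. MaxWeight, run once per interval, grants $Tc_{ij}$ if the backlog difference is positive and zero if it is negative.

Consider one commodity and five switches. Each of the switches $1,\dotsc,4$ receives exactly one packet per slot and has a link of capacity $2$ to switch $5$. Only switch $5$ reaches the destination, with $b_5=5$. Assumption~\ref{ass:Slater} holds with link rates $6/5$ and $\epsilon=1/5$.

\begin{theorem}
  \label{thm:Oscillation}
  In this network, let $T\geq3$ and $Q(0)=(2T,2T,2T,2T,0)$. Under \cite[Algorithm~1]{SN} with any $K$, and under MaxWeight run once per interval, $\norm{Q(t)}_1\geq4T$ for all $t$. Under Algorithms~\ref{alg:Plan} and~\ref{alg:Credit}, $\limsup_{t\to\infty}\overline{Q}(t)\leq21$.
\end{theorem}
\begin{proof}
  At time $0$, both earlier algorithms grant $2T$ on each link, which forces $x_{i5}(t)=2$ throughout $I_0$. Each of the first four queues falls from $2T$ to $T$. Switch $5$ holds $8$ packets at time $1$ and then gains $3$ per slot, so $Q_5(T)=3T+5$.

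  At time $T$, the backlog difference is negative, and the request is $T-(3T+5)+2T<0$. Both algorithms grant zero. The first four queues return to $2T$. Switch $5$ empties because $3T+5\leq5T$. The state at time $2T$, including the previous budgets, equals the state at time $0$, and the cycle repeats. The last claim is Theorem~\ref{thm:Main} with $\sigma^2=0$ and $R=5+4(2+2)$.
\end{proof}

\subsection{Stationary Traffic}
The \emph{shared-link network} has two switches, one link $(1,2)$ of capacity $c$, and $D$ commodities. All traffic enters at switch $1$, and $b_1^d=0$ and $b_2^d=2c$ for every $d$.

Let the arrivals be i.i.d.\ over slots. Give every commodity the same arrival distribution, with mean $c/D-\epsilon$ and variance $\sigma^2/D$. Assumption~\ref{ass:Slater} holds with rate $c/D$ for each commodity. Part (i) below is the classical single-server bound; see, e.g., \cite{EryilmazSrikant}.

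\begin{theorem}
  \label{thm:Stationary}
  In the shared-link network, the following holds:\\
  i) If $D=1$, then for every $T$ and every policy,
  \begin{equation*}
    \liminf_{t\to\infty}\overline{Q}(t)\geq\frac{\sigma^2}{2\epsilon}-\frac c2.
  \end{equation*}
  ii) For any $D$, every policy with an open-loop data plane has
  \begin{equation*}
    \liminf_{t\to\infty}\overline{Q}(t)\geq\frac{\sigma^2}{2\epsilon}-\frac c2-e_T,
  \end{equation*}
  where $e_T$ does not depend on the policy and tends to zero as $T\to\infty$ with the network and traffic fixed.

  Both parts allow the policy to know the arrival distribution.
\end{theorem}
\begin{proof}
  Let $r=c/D$, $W_0=0$, and $W_{\tau+1}=[W_\tau+a_1^1(\tau)-r]_+$. The increments are bounded and have mean $-\epsilon$. Hence $\E[W_\tau]$ increases to the mean of a stationary version $W$, which has a finite second moment. Write one stationary step as $W'-u=W+a-r$, where $0\leq u\leq r$ and $uW'=0$. Taking means gives $\E[u]=\epsilon$. Taking mean squares gives
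  \begin{equation*}
    2\epsilon\E[W]=\sigma^2/D+\epsilon^2-\E[u^2]\geq\sigma^2/D-r\epsilon.
  \end{equation*}
  Thus $D\,\E[W]\geq\sigma^2/(2\epsilon)-c/2$.

  Every policy satisfies $Q_1^d(t+1)\geq[Q_1^d(t)+a_1^d(t)-x_{12}^d(t)]_+$. For $D=1$, this gives $Q_1^1(t)\geq W_t$ and proves (i). In general, for $1\leq\tau\leq T$, it gives
  \begin{equation*}
    Q_1^d(kT+\tau)\geq\max_{0\leq l\leq\tau}\sum_{t=kT+l}^{kT+\tau-1}\big(a_1^d(t)-x_{12}^d(t)\big).
  \end{equation*}
  An open-loop schedule is independent of the arrivals in $I_k$. Given the schedule, the mean of the right side is $\phi_\tau(x^d)$, where $x^d$ lists the offers to commodity $d$. The function $\phi_\tau$ is convex, non-increasing, and the same for all $d$. Since $\sum_dx^d\leq c\mathbf{1}$, Jensen's inequality gives
  \begin{equation*}
    \sum_d\phi_\tau(x^d)\geq D\phi_\tau(r\mathbf{1})=D\,\E[W_\tau].
  \end{equation*}
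  Part (ii) follows with $e_T=D\big(\E[W]-\frac1T\sum_{\tau=1}^T\E[W_\tau]\big)$.
\end{proof}

Take $c=D=1$ and arrivals in $\{0,2\}$, so that $\sigma^2=1-\epsilon^2$. Letting $\epsilon\to0$ shows that no policy can replace $(1+\theta)/2$ in Theorem~\ref{thm:Main} by a number below $1/2$. Part (ii) shows that, for long intervals and an open-loop data plane, the same leading term is needed when many commodities share a link.

\subsection{Changing Traffic}
The next theorem concerns any policy that chooses its budgets from past observations. The policy may be centralized and randomized, its data plane may be adaptive, and it may know when the phases begin.

\begin{theorem}
  \label{thm:Tracking}
  Consider the shared-link network with $c=1$, $D=2$, and $Q(0)=0$. Let $0<\epsilon\leq1/16$ and $M\geq1$, and let $\ell\geq T/(8\epsilon)$ be a multiple of $T$. For every such policy, there is traffic with $M$ phases of length $\ell$ that satisfies Assumption~\ref{ass:Slater}, has $\sigma^2\leq2\epsilon$, and gives
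  \begin{equation*}
    \overline{Q}(t)\geq\frac{MT^2}{64\epsilon t}\quad\text{at }t=M\ell.
  \end{equation*}
\end{theorem}
\begin{proof}
  For each phase, choose an active commodity by an independent fair coin. It receives Bernoulli arrivals of mean $1-2\epsilon$, and the other commodity receives none. The rates $1-\epsilon$ and $\epsilon$ verify Assumption~\ref{ass:Slater}, and the total variance is at most $2\epsilon$.

  Let $B(t)$ be the total backlog at switch $1$, and let a phase begin at $t_0$. The two budgets chosen at $t_0$ sum to at most $T$ and are independent of the new coin. The active commodity thus has mean budget at most $T/2$, and $\E[B(t_0+T)]\geq T/2-2\epsilon T$. In each later slot, at most one packet leaves switch $1$, while $1-2\epsilon$ arrive on average. Hence
  \begin{equation*}
    \E[B(t_0+\tau)]\geq T/2-2\epsilon\tau\geq T/4
  \end{equation*}
  for $T\leq\tau\leq T/(8\epsilon)$. This range contains at least $T/(8\epsilon)-T\geq T/(16\epsilon)$ integers, all in $\{1,\dotsc,\ell\}$. Each phase therefore adds at least $T^2/(64\epsilon)$ to the expected cumulative backlog. Some fixed outcome of the $M$ coins gives at least the average over all outcomes.
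\end{proof}

On these instances, the first two terms of Theorem~\ref{thm:Main} are bounded by an absolute constant. For fixed $\theta$, its last term is therefore of the optimal order in $M$, $T$ and $\epsilon$.

\section{Conclusion}
A slow control plane need not enter the long-run backlog bound of a datacenter network. Under bounded i.i.d.\ arrivals and a Slater condition, a local update with an open-loop data plane achieves $(1+\theta)\sigma^2/(2\epsilon)+R$ for every reconfiguration interval. Backlog snapshots alone also give an $O(1/\epsilon)$ bound free of $T$. The interval length remains in the cost of start-up and of traffic changes, where the worst-case order is $T^2/\epsilon$ per change. These optimality statements are worst-case ones. On a particular network, faster control may still reduce the backlog by pooling spare capacity across queues.

\end{document}
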